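# Optimal Guarantees for Transferable Representation Learning and Zero-shot Transfer in CLIP

Claude

*Autonomous unpublished manuscript*

## Abstract

CLIP is trained to match images and captions within a batch, and is then used to classify images against prompts. Chen, Deng, Li and Gu (2024) proved that a score whose contrastive loss is close to that of a well-separated reference score transfers to this task. We determine the optimal form of their guarantee. For every class prior and batch size, we bound the transfer loss in terms of the optimization error and the margin, failure probability and variance of the reference score. At low temperature and small error, a lower bound matches all terms simultaneously up to an absolute constant. In particular, the variance enters linearly rather than through its cube root, the bound does not depend on the size of the learned score, and the top-$r$ error decays like $1/r$ for small batches. We also prove guarantees that need no reference score and avoid the exponential dependence on the inverse temperature in earlier work.

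## 1 Introduction

CLIP (Radford et al., 2021) learns a similarity score between images and text by contrasting the $B$ pairs in a batch. The score is then used without further training: an image receives the label whose prompt scores highest. Chen et al. (2024) explained this transfer in a model where the two modalities share one of $K$ latent features. Their bound grows with the batch size and need not vanish when training is exact, as Mehta and Harchaoui (2025) point out. Oko et al. (2025) obtained a bound that vanishes with the excess loss and the number of prompts, but its constants can be exponential in the inverse temperature. This leaves a basic question: *How much* zero-shot accuracy does a small contrastive loss guarantee?

There are three difficulties: (1) a small batch misses most classes, (2) a large batch contains unpaired images and captions of the same class, and (3) the softmax amplifies rare large scores. The usual treatment of the first two discards batches with collisions and applies a coupon collector argument. We replace both steps by one convexity argument, and we find the exact order of the third effect. Our contributions are as follows.

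- We prove a transfer inequality for every score, prior and batch size (Theorem 3.2). For balanced classes its constant is $1+(K-1)/(B-1)$. The constant is always within a factor $3/2$ of the best possible.
- We strengthen all three conclusions of the main theorem of Chen et al. (2024), as well as their top-$r$ bound (Theorem 4.2 and Corollary 5.1), and prove matching lower bounds (Theorem 5.4). The lower bound also shows that their statement needs an additional factor for imbalanced classes.
- Without a reference score, we bound the distance between the zero-shot prediction and the Bayes posterior, with constants independent of the temperature (Theorems 6.1 and 6.2).

Table 1 compares the transfer bounds for balanced classes.

| Source of error | Chen et al. (2024) | This paper (tight) |
|---|---|---|
| Optimization error $\epsilon$ | $D\epsilon$ | $(1+K/B)\epsilon$ |
| Margin $\gamma$ | $DBe^{-\gamma/\tau}$ | $Ke^{-\gamma/\tau}$ |
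| Failure probability $\alpha$ | $DMB\alpha/\tau$ | $(K+B)\alpha/\tau$ |
| Variance $\beta$ | $D(MB\beta)^{1/3}/\tau$ | $\dfrac{1+B/K}{\log(2+B/K)}\cdot\dfrac{\beta}{\tau^2}$ |

**Table 1.** Orders of the terms in the bound. Here $\tau$ is the temperature, $M$ bounds the learned score, and $D=1+(K\log K)/B$ comes from the coupon collector argument.

**Notation.** We write $[K]=\{1,\dots,K\}$. Logarithms are natural and $0\log0=0$. Relative entropy and mutual information are denoted by $\mathrm{KL}$ and $I$. The symbol $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides logarithms.

## 2 Related Work

**Theory of CLIP.** The closest work is Chen et al. (2024), whose model, assumption and performance measures we adopt. Oko et al. (2025) relate the excess CLIP loss to approximate sufficiency and zero-shot prediction, and Lin and Mei (2025) extend this approach to data augmentation. Their finite-batch constants are polynomial in two-sided bounds on the density ratio and the exponentiated score. Mehta and Harchaoui (2025) separate the effects of prompt bias, residual dependence and estimation. Li et al. (2026) calibrate the infinite-batch loss against a pairwise ranking criterion. Whiteley (2026) gives additive $O(1/B)$ comparisons with cross-entropies for similarity search.

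**Contrastive learning with latent classes.** Saunshi et al. (2019) introduced the latent class analysis and identified the cost of class collisions. Ash et al. (2022) proved a multiplicative transfer bound for the mean classifier. Its coefficient contains a harmonic number and the inverse probability of seeing no collision. Nozawa and Sato (2021) use coupon collector probabilities, and Bao et al. (2022) give additive bounds. Awasthi et al. (2022) showed that replacing a class by a random representative does not increase the contrastive loss on average. Our Lemma A.2 is their argument, with prompts as the representatives.

## 3 Problem Setting and Preliminaries

### 3.1 Data Distribution

**Assumption 3.1** (Chen et al., 2024). The image $x$ and the text $y$ are independent given a shared feature $z\in[K]$, where $K\ge2$.

We call $z$ the class and order the probabilities $p_k=\mathbb P(z=k)$ so that $p_1\ge\dots\ge p_K>0$. The classes are *balanced* if $p_k=1/K$ for all $k$. The conditional laws are $\mathcal D_{x|k}$ and $\mathcal D_{y|k}$. Prompts $\bar y_k\sim\mathcal D_{y|k}$, $k\in[K]$, are drawn independently of each other and of everything else.

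### 3.2 Learning via Contrastive Loss

A score is a bounded measurable function $f(x,y)$, for example the inner product of two embeddings. Fix $\tau>0$ and $B\ge2$, put $m=B-1$, and let $(x_t,y_t,z_t)_{t\in[B]}$ be i.i.d. The population loss is $L=L^\to+L^\leftarrow$, where
$$
L^\to(f)=\mathbb E\log\sum_{t\in[B]}\exp\big([f(x_1,y_t)-f(x_1,y_1)]/\tau\big).
$$
Throughout, reversing an arrow exchanges images and texts, and omitting the arrow adds the two directions. We want to control the transfer loss and the within-class variance,
$$
T^\to(f)=\mathbb E\log\sum_{k\in[K]}\exp\big([f(x,\bar y_k)-f(x,\bar y_z)]/\tau\big),\qquad
V^\to(f)=\mathbb E_{(x,z)}\mathrm{Var}_{y|z}f(x,y).
$$

Let $N=|\{t\in[B]:z_t=z_1\}|$. No score can tell which of these $N$ captions was paired with $x_1$, so we subtract this cost and set
$$
\Delta^\to(f)=L^\to(f)-\mathbb E\log N .
$$
Finally, define
$$
\Lambda=\frac{1+(m-1)p_1}{mp_K},\qquad \Lambda_0=\frac{1+(m-1)p_K}{mp_K}.
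$$
We have $1\le\Lambda_0\le\Lambda$, and both equal $1+(K-1)/(B-1)$ for balanced classes.

**Theorem 3.2.** Under Assumption 3.1, every score $f$ satisfies
$$
T^\to(f)\le\Lambda\,\Delta^\to(f).
$$
If $|f|\le M$, then also $V^\to(f)\le4\tau(M+\tau)\Lambda_0\,\Delta^\to(f)$. Both inequalities hold with the arrows reversed.

Thus, for balanced classes, any batch size $B\ge K$ loses at most a factor of $2$, even though the batch may miss many classes and contain many collisions.

## 4 Transferable Representation Learning

We now compare the learned score with a reference score that separates the classes.

**Assumption 4.1** ($(\alpha,\beta,\gamma)$-completeness; Chen et al., 2024). There is a score $f^*$ with $|f^*|\le1$ such that:

- For all $k\ne j$ and independent $x\sim\mathcal D_{x|k}$, $y\sim\mathcal D_{y|k}$, $x'\sim\mathcal D_{x|j}$, $y'\sim\mathcal D_{y|j}$, we have $\max\{f^*(x',y),f^*(x,y')\}\le f^*(x,y)-\gamma$ with probability at least $1-\alpha$.
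- $V^\to(f^*)\le\beta$ and $V^\leftarrow(f^*)\le\beta$.

Put
$$
\theta_k=1-(1-p_k)^m,\qquad K_B=\sum_k(1-p_k)\theta_k,\qquad \omega(s)=\frac{s}{\log(2+s)}.
$$
The quantity $K_B\le\min\{B,K\}-1$ is the expected number of classes other than $z_1$ that appear in a batch. Our main result is the following.

**Theorem 4.2.** Let Assumptions 3.1 and 4.1 hold, let $\tau\le1$, and let $\hat f$ satisfy
$$
L(\hat f)\le L(f^*)+\epsilon. \tag{4.1}
$$
Define
$$
\delta=\epsilon+\underbrace{2K_Be^{-\gamma/\tau}}_{\delta_\gamma}+\underbrace{12m(1-p_1)\alpha/\tau}_{\delta_\alpha}+\underbrace{4\omega(mp_1)\beta/\tau^2}_{\delta_\beta},\qquad \epsilon'=\Lambda\delta .
$$
Then:

1. $T^\to(\hat f)+T^\leftarrow(\hat f)\le\epsilon'$.
2. If $|\hat f|\le M$, then $V^\to(\hat f)+V^\leftarrow(\hat f)\le4\tau(M+\tau)\Lambda_0\delta$.

For balanced classes, $\epsilon'$ is within constant factors of the sum of the last column of Table 1.

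**Remark 4.3** (Comparison). Theorem 4.2 of Chen et al. (2024) bounds each transfer loss by
$$
\epsilon'_{\rm old}=\Big(2+\tilde O\big(\tfrac1{Bp_K}\big)\Big)\Big[\epsilon+\tilde O\big(\tfrac{MB\alpha}{\tau}\big)+\tilde O\big(\tfrac{(MB\beta)^{1/3}}{\tau}\big)+2Be^{-\gamma/\tau}\Big],
$$
and the variance by $16M^2\epsilon'_{\rm old}$. For balanced classes and constant $B$, making $\epsilon'_{\rm old}$ small requires $\beta=O(\tau^3/K^3)$. Our requirement is $\beta=O(\tau^2)$ for all $B\le K$. For $M\ge\tau$, our variance bound gains a further factor of order $\tau/M$.

**Remark 4.4** (Temperature and batch size). For balanced classes, a temperature $\tau\le\gamma/\log(K/\epsilon)$ makes the margin term $O(\epsilon)$ at every batch size. Only the terms in $\alpha$ and $\beta$ grow with $B$. Theorem 5.4 shows that this growth is unavoidable under (4.1). A large batch exposes rare defects of $f^*$, which raises $L(f^*)$ and admits worse scores $\hat f$.

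## 5 Zero-shot Transfer

For $1\le r<K$, let $\mathrm{err}_r(f)$ be the probability that at least $r$ classes $k\ne z$ satisfy $f(x,\bar y_k)\ge f(x,\bar y_z)$. This is the top-$r$ error with ties counted as mistakes. Our lower bounds do not use ties.

**Corollary 5.1.** Under the conditions of Theorem 4.2,
$$
\mathrm{err}_r(\hat f)\le\min\Big\{\frac{\epsilon'}{\log(1+r)},\ \frac{2\delta}{\log(1+r/\Lambda)}\Big\}.
$$

For $r\le\Lambda$ the second bound is $O(\epsilon'/r)$, whereas the bound of Chen et al. (2024) decays like $1/\log(1+r)$. For balanced classes, this range includes all $r\le K/B$.

One simple distribution shows that these results cannot be improved.

**Definition 5.2** (A case study). Let $z$ have law $p$, and let $x=(z,\xi)$ and $y=(z,\zeta)$. The unique features $\xi,\zeta$ are uniform on $[0,1]$, and $z,\xi,\zeta$ are independent.

The scores we construct are constant on the cells of a finite product partition. Each is therefore an inner product of finite-dimensional embeddings.

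### 5.1 Matching Lower Bounds

**Proposition 5.3.** For every prior and every $B\ge2$, the distribution in Definition 5.2 satisfies
$$
\sup_f\frac{T^\to(f)}{\Delta(f)}\ge\frac{\Lambda}{1+\min\{1/2,\ (m-1)p_1/2,\ 1/(mp_1)\}}.
$$

Hence $\Lambda$ is always within a factor $3/2$ of the best constant. It is exact for $B=2$, and asymptotically exact as $Bp_1\to0$ or $Bp_1\to\infty$.

**Theorem 5.4.** There is an absolute constant $c>0$ with the following property. Let $0<\gamma\le1/4$, $\tau\le\gamma/\log B$, $\alpha\in[0,1]$ and $\epsilon,\beta\ge0$. Suppose that $\epsilon'\le p_1$, or that the classes are balanced and $\epsilon'\le1$. Then the distribution in Definition 5.2 has a score $f^*$ satisfying Assumption 4.1 for which each statement below holds for some $\hat f$ with $|\hat f|\le1$ and (4.1):

1. $\mathrm{err}_1(\hat f)\ge c\epsilon'$ and $T^\to(\hat f)\ge c\epsilon'$.
2. For balanced classes and any given $r<K$, $\mathrm{err}_r(\hat f)\ge c\delta/\log(1+r/\Lambda)$.
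3. For balanced classes, $V^\to(\hat f)\ge c\tau\epsilon'$.

The condition on $\tau$ says that $Be^{-\gamma/\tau}\le1$, which holds whenever $\epsilon'_{\rm old}\le1$.

**Remark 5.5** (Imbalanced classes). The factor $\Lambda$ is at least $p_1/p_K$, and this ratio is absent from $\epsilon'_{\rm old}$. It is necessary. Take $p=(1-q,q)$ with $q$ small, $B=\lceil1/q\rceil$, $\alpha=\beta=0$, $\epsilon=q/4$ and $\tau$ sufficiently small. Theorem 5.4 gives a transfer loss bounded away from zero, while $\epsilon'_{\rm old}=\tilde O(q)$. The proof in Chen et al. (2024) uses a constant lower bound on the probability of no collision, which requires $B=O(1/p_1)$. In that range $\Lambda=O(1/(Bp_K))$, so there is no conflict.

## 6 Zero-shot Transfer without Completeness

When classes overlap, no score separates them, and the natural target is the posterior $\eta_k(x)=\mathbb P(z=k\mid x)$. Let $w(x,y)$ be the density of the law of $(x,y)$ with respect to the product of its marginals. Under Assumption 3.1,
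$$
w(x,y)=\sum_k\eta_k(x)\,\mathbb P(z=k\mid y)/p_k\le1/p_K. \tag{6.1}
$$
The loss is minimized by $\tau\log w$, with the convention $e^{-\infty}=0$ (van den Oord et al., 2018; see also Lemma D.1). We write $\mathcal E(f)=L(f)-L(\tau\log w)$ for the excess loss.

**Theorem 6.1.** Let Assumption 3.1 hold. For any score $f$, define the probability vector $\hat\eta(x)$ by $\hat\eta_k(x)\propto p_k\exp(f(x,\bar y_k)/\tau)$. Then
$$
\mathbb E\,\mathrm{KL}\big(\eta(x)\,\|\,\hat\eta(x)\big)\le\Lambda_0\big[\mathcal E(f)+I(x;z\mid y)\big].
$$

The information term vanishes when the caption determines the class. One prompt per class then suffices, however much the image classes overlap.

Without Assumption 3.1, a caption may describe details of the image beyond its class, so we average over prompts. Suppose $w\le\kappa$ for a known $\kappa>1$. Draw $R$ independent prompts $\bar y_{k,1},\dots,\bar y_{k,R}\sim\mathcal D_{y|k}$ for each class, and use the clipped average
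$$
\tilde\eta_k(x)=\frac{p_k}{R}\sum_{i=1}^R\min\big\{c(x)\exp(f(x,\bar y_{k,i})/\tau),\ \kappa\big\}. \tag{6.2}
$$
Here $c(x)>0$ is chosen so that $\sum_k\tilde\eta_k(x)=1$. This is possible because the sum increases continuously from $0$ to $\kappa$. Clipping weights is a standard device in importance sampling (Ionides, 2008), and robust aggregation of prompts also appears in Liu et al. (2026).

**Theorem 6.2.** For any law of $(x,y,z)$ with $w\le\kappa$, any score $f$ and any $R\ge1$,
$$
\mathbb E\|\tilde\eta(x)-\eta(x)\|_1\le\sqrt{32\max\{1,2\kappa/m\}\,\mathcal E(f)}+2\sqrt{\kappa/R}+\sqrt{8I(x;z\mid y)}.
$$
The same bound holds for the excess error of $\arg\max_k\tilde\eta_k(x)$ over the Bayes classifier.

**Remark 6.3** (Comparison). Oko et al. (2025, Proposition 2) assume that $I(x;z\mid y)=0$ and that both $w$ and $e^{f/\tau}$ lie in $[1/c_1,c_1]$. For the unclipped average, they bound the KL error by $(2+C/B)\mathcal E(f)+\tilde O(C/R)$ with high probability, where $C=\mathrm{poly}(c_1)$ and $c_1\ge e^{\|f\|_\infty/\tau}$. Theorem 6.2 matches the rate that this gives in $\ell_1$ by Pinsker's inequality, in expectation, with $C$ replaced by $O(\kappa)$. It involves neither $\|f\|_\infty/\tau$ nor a lower bound on $w$.

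**Remark 6.4** (Clipping is needed). In Definition 5.2, take two balanced classes and $\tau\le1/2$. Let $f=0$ on pairs from the same class. On other pairs, let $f=1$ if $\zeta\le2e^{-1/\tau}$ and $f=-1$ otherwise. This score is $(4e^{-1/\tau},0,1)$-complete, so Lemma B.2 gives $\mathcal E(f)=\Delta(f)=O(Be^{-1/\tau}/\tau)$. Yet $e^{f/\tau}$ has mean at least $2$ over the wrong class and mean $1$ over the correct class. The error of the unclipped average therefore tends to $1$ as $R\to\infty$.

## 7 Conclusion

We determined, up to absolute constants, what a near-optimal CLIP loss guarantees under completeness at low temperature and small error. Batch size, class imbalance and rare large scores each have an unavoidable cost. The coupon collector logarithm, the cube root of the variance and the dependence on the size of the learned score can be removed.

**Limitations and future work.** Our results concern population losses and prompts drawn from the training distribution. The lower bounds are worst-case statements about (4.1) and do not describe a particular optimizer. Those for the variance and for $r>1$ assume balanced classes. We have not tested (6.2) experimentally.

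## A Proof of Results in Section 3

Write $u=e^{f/\tau}$ and $u_t=u(x_1,y_t)$. Let $N_j$ be the number of batch indices of class $j$, and put
$$
\mathcal P=\{t:z_t=z_1\},\qquad A=\sum_{t\in\mathcal P}u_t,\qquad U=\sum_{t\notin\mathcal P}u_t .
$$
By Assumption 3.1, given $x_1$ and all the classes, the texts $y_t$ are independent with laws $\mathcal D_{y|z_t}$. In particular, $(u_t)_{t\in\mathcal P}$ are conditionally i.i.d. Therefore
$$
\Delta^\to(f)=\underbrace{\mathbb E\log(1+U/A)}_{S^\to}+\underbrace{\mathbb E\Big[\log\frac AN-\frac1N\sum_{t\in\mathcal P}\log u_t\Big]}_{J^\to}. \tag{A.1}
$$
Both integrands are nonnegative. We prove upper bounds in one direction, since the other is symmetric.

**Lemma A.1.** For $j\ne k$ we have $\mathbb E[N_j/N\mid z_1=k]=p_j\theta_k/p_k$, and hence $\mathbb E[(B-N)/N]=K_B$. Moreover, $\varrho_k:=\theta_k(1+(m-1)p_k)/(mp_k)$ satisfies
$$
1\le\varrho_k\le1+\min\{1/2,\ (m-1)p_k/2,\ 1/(mp_k)\}.
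$$

*Proof.* Summing over the $m$ indices that may have class $j$ gives
$$
\mathbb E[N_j/N\mid z_1=k]=mp_j\,\mathbb E\frac1{1+\mathrm{Bin}(m-1,p_k)}=mp_j\int_0^1(1-p_k+p_ks)^{m-1}ds=\frac{p_j\theta_k}{p_k}.
$$
Expanding the definition shows that $\varrho_k=1+(1-p_k)\,\mathbb P(\mathrm{Bin}(m,p_k)\ge2)/(mp_k)$. The probability is at most each of $mp_k/2$, $\binom m2p_k^2$ and $1$. ∎

**Lemma A.2** (after Awasthi et al., 2022). Every score satisfies
$$
L^\to(f)\ge\mathbb E\log\frac{\sum_jN_j\,u(x_1,\bar y_j)}{u(x_1,\bar y_{z_1})}.
$$

*Proof.* Condition on $x_1$ and the classes. For each class $j$ in the batch, choose an index $t_j$ of that class uniformly and independently. The average of $\sum_jN_ju_{t_j}$ over these choices is $\sum_tu_t$. Concavity gives $\mathbb E\log\sum_tu_t\ge\mathbb E\log\sum_jN_ju_{t_j}$. The texts $(y_{t_j})$ have the same conditional law as the corresponding prompts. Now subtract $\mathbb E\log u_1=\mathbb E\log u(x_1,\bar y_{z_1})$. ∎

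The next lemma handles missing classes and collisions together.

**Lemma A.3.** Fix $k$ and numbers $a_j\ge0$ for $j\ne k$. Let $a_\Sigma=\sum_{j\ne k}a_j$ and
$$
F(a)=\mathbb E\Big[\log\Big(1+\sum_{j\ne k}N_ja_j/N\Big)\,\Big|\,z_1=k\Big].
$$
Then $F(a)\ge\Lambda^{-1}\log(1+a_\Sigma)$. If at least $r$ of the $a_j$ are at least $1$, then also $F(a)\ge\frac12\log(1+r/\Lambda)$.

*Proof.* Assume $a_\Sigma>0$, and put $\lambda=1+(m-1)p_1$, so that $mp_K=\lambda/\Lambda$. The function
$$
h(n,v)=\int_0^1\frac{ds}{n+sv}=\frac{\log(1+v/n)}{v}
$$
is jointly convex and decreasing in each variable, for $n>0$ and $v\ge0$.

Keep each index of class $j\ne k$ independently with probability $p_K/p_j$. Let $Y$ be the sum of $a_{z_t}$ over the kept indices. Let $N'$ and $Y'$ be the contributions of the indices $3,\dots,B$ to $N$ and $Y$. Their means are $(m-1)p_k$ and $(m-1)p_Ka_\Sigma$. Then
$$
\begin{aligned}
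F(a)\ge\mathbb E[Yh(N,Y)]&=mp_K\sum_{j\ne k}a_j\,\mathbb E\,h(1+N',a_j+Y')\\
&\ge\frac\lambda\Lambda\sum_{j\ne k}a_j\,h\big(\lambda,\ a_j+(m-1)p_Ka_\Sigma\big),
\end{aligned}\tag{A.2}
$$
where the equality is by symmetry of the indices $2,\dots,B$, and the last inequality is by Jensen's inequality and monotonicity. Since $a_j+(m-1)p_Ka_\Sigma\le\lambda a_\Sigma$, we obtain
$$
F(a)\ge(\lambda/\Lambda)\,a_\Sigma\,h(\lambda,\lambda a_\Sigma)=\Lambda^{-1}\log(1+a_\Sigma).
$$

For the second claim, monotonicity lets us assume that $r$ of the $a_j$ equal $1$ and the rest vanish. Put $s=r/\Lambda$. Then $1+(m-1)p_Kr\le\lambda(1+s)$, so (A.2) gives $F(a)\ge s\log(2+s)/(1+s)$. For $s\le1$ this is at least $(s\log3)/2$. For $s\ge1$ it is at least $\frac12\log(2+s)$. Both are at least $\frac12\log(1+s)$. ∎

*Proof of Theorem 3.2.* Set $a_j=u(x_1,\bar y_j)/u(x_1,\bar y_{z_1})$. Given $z_1$, the vector $a$ is independent of the counts. Lemmas A.2 and A.3 yield
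$$
\Delta^\to(f)\ge\mathbb E F(a)\ge\Lambda^{-1}\,\mathbb E\log(1+a_\Sigma)=\Lambda^{-1}T^\to(f). \tag{A.3}
$$

For the variance, suppose $N\ge2$. Then $A/N$ is the average of $(u_i+u_j)/2$ over pairs in $\mathcal P$. Since $\mathbb P(N\ge2\mid x_1,z_1)=\theta_{z_1}$, concavity gives
$$
J^\to\ge\mathbb E\Big[\theta_z\log\cosh\frac{f(x,y)-f(x,y')}{2\tau}\Big],
$$
where $y,y'$ are independent draws from $\mathcal D_{y|z}$. Integrating $\tanh v\ge v/(1+v)$ shows that $\log\cosh s\ge s^2/(2+2|s|)$. The argument of $\cosh$ above has absolute value at most $M/\tau$, and $\theta_z\ge\theta_K\ge1/\Lambda_0$ by Lemma A.1. Hence
$$
\Delta^\to(f)\ge J^\to\ge\frac{\mathbb E(f(x,y)-f(x,y'))^2}{8\tau(M+\tau)\Lambda_0}=\frac{V^\to(f)}{4\tau(M+\tau)\Lambda_0}.\qquad∎
$$

## B Proof of Results in Section 4

**Lemma B.1.** If $n\ge2$ and $s\in\mathbb R^n$ has $\sum_is_i=0$, then $\log\big(\frac1n\sum_ie^{s_i}\big)\le\|s\|_2^2/\log n$.

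*Proof.* Put $l=\log n$. If $\|s\|_2\ge l$, the left side is at most $\max_is_i\le\|s\|_2\le\|s\|_2^2/l$. Otherwise every $s_i\le l$. The function $(e^v-1-v)/v^2=\int_0^1(1-t)e^{tv}dt$ is increasing, and $n-1\le nl$. Thus $e^{s_i}\le1+s_i+ns_i^2/l$. Average over $i$ and use $\log(1+v)\le v$. ∎

**Lemma B.2.** If $f^*$ satisfies Assumption 4.1 and $\tau\le1$, then $\Delta(f^*)\le\delta_\gamma+\delta_\alpha+\delta_\beta$.

*Proof.* We bound the two terms of (A.1) separately.

**The term $S^\to$.** Condition on the classes and fix $t\notin\mathcal P$. For $i\in\mathcal P$, let $G_i$ be the event $f^*(x_1,y_t)\le f^*(x_1,y_i)-\gamma$, and let $Q$ count the events that occur. On $G_1$ we have $u_t/A\le e^{-\gamma/\tau}/Q$. The events are exchangeable, so $\mathbb E[\mathbf 1_{G_1}/Q]\le1/N$, with $0/0=0$. The complement of $G_1$ has probability at most $\alpha$, and we always have $\log(1+u_t/A)\le\log(1+e^{2/\tau})\le3/\tau$. Therefore
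$$
S^\to\le\mathbb E\sum_{t\notin\mathcal P}\log\Big(1+\frac{u_t}A\Big)\le\mathbb E\Big[(B-N)\Big(\frac{e^{-\gamma/\tau}}N+\frac{3\alpha}\tau\Big)\Big]\le\frac{\delta_\gamma+\delta_\alpha}2,
$$
where the last inequality is by Lemma A.1 and $\mathbb E[B-N]=m(1-\sum_kp_k^2)\le2m(1-p_1)$.

**The term $J^\to$.** Condition on $x_1$ and the classes, and let $v=\mathrm{Var}_{y|z_1}f^*(x_1,y)$. The integrand vanishes if $N=1$. Otherwise, apply Lemma B.1 to the values $\log u_t$, $t\in\mathcal P$, centered at their average. The conditional expectation of the integrand is at most
$$
\frac{(N-1)v}{\tau^2\log N}\le\frac{2\omega(N-1)v}{\tau^2}.
$$
On $[0,\infty)$ we have
$$
\omega''(s)=\frac{2s-(4+s)\log(2+s)}{(2+s)^2\log^3(2+s)}\le0,
$$
because $\log(1+s)\ge2s/(2+s)$. Being nonnegative and concave, $\omega$ is also nondecreasing. Given $(x_1,z_1)$, the mean of $N-1$ is $mp_{z_1}\le mp_1$. Jensen's inequality gives $J^\to\le2\omega(mp_1)\beta/\tau^2=\delta_\beta/2$.

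Adding the two directions completes the proof. ∎

*Proof of Theorem 4.2.* By (4.1) and Lemma B.2, $\Delta(\hat f)\le\epsilon+\Delta(f^*)\le\delta$. Apply Theorem 3.2 in both directions and add. ∎

## C Proof of Results in Section 5

*Proof of Corollary 5.1.* On the error event, at least $r$ of the ratios $a_j$ in (A.3) are at least $1$. Hence $T^\to(\hat f)\ge\mathrm{err}_r(\hat f)\log(1+r)$, which gives the first bound. The second claim of Lemma A.3 gives $\delta\ge\mathbb EF(a)\ge\frac12\mathrm{err}_r(\hat f)\log(1+r/\Lambda)$. ∎

For the lower bounds, call a pair $(x,y)$ *matched* if its two classes agree. Let $\rho^\to_{kj}=\mathbb E[u(x,y')/u(x,y)]$, where $x,y$ have class $k$, $y'$ has class $j$, and all three are independent. The inequality $1/A\le N^{-2}\sum_{i\in\mathcal P}1/u_i$ and Lemma A.1 give
$$
S^\to\le\mathbb E[U/A]\le\sum_k\sum_{j\ne k}\theta_kp_j\,\rho^\to_{kj}. \tag{C.1}
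$$
The coefficients $\theta_kp_j$ sum to $K_B$. The same bound holds with the arrows reversed.

*Proof of Proposition 5.3.* Fix $s\in(0,1)$. On matched pairs, let $u=1/s$ in class $K$ and $u=1$ in every other class. Let $u=s$ for an image of class $1$ and a text of class $K$, and let $u=s^2$ on the remaining pairs. Both $J$ terms vanish. We have $\rho^\to_{1K}=s$, and every other ratio in either direction is at most $s^2$. Thus
$$
\Delta(f)\le s\theta_1p_K+2K_Bs^2,\qquad T^\to(f)\ge p_1\log(1+s).
$$
Letting $s\to0$ shows that the supremum is at least $p_1/(\theta_1p_K)=\Lambda/\varrho_1$. Now use Lemma A.1. ∎

*Proof of Theorem 5.4.* Let $\mathcal K=[K]$ for balanced classes and $\mathcal K=\{1\}$ otherwise. Put $\pi=\mathbb P(z\in\mathcal K)$ and $\mu=mp_1$. The hypothesis says that $\Lambda\delta\le\pi$. Since $\Lambda\ge\max\{1,1/\mu\}$,
$$
\delta\le\pi\min\{1,\mu\}. \tag{C.2}
$$

**Step 1: the reference score.** We construct three scores that satisfy Assumption 4.1.

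*(a) Margin.* Let $f_\gamma$ be $0$ on matched pairs and $-\gamma$ elsewhere. Since $Be^{-\gamma/\tau}\le1$, and $\log(1+v)\ge v/2$ on $[0,1]$,
$$
\Delta(f_\gamma)=2\,\mathbb E\log\big(1+e^{-\gamma/\tau}(B-N)/N\big)\ge K_Be^{-\gamma/\tau}=\delta_\gamma/2 .
$$

*(b) Failure probability.* Obtain $f_\alpha$ from $f_\gamma$ by assigning the value $1$ to unmatched pairs with $\zeta\le\alpha/2$. The margin condition involves two texts, so it fails with probability at most $\alpha$. Both variances are zero.

Put $v=m(1-p_1)\alpha/2$. By (C.2), $24v/\tau=\delta_\alpha\le1$, so $v\le1$. The batch contains a text with $\zeta\le\alpha/2$ and class different from $z_1$ with probability at least $1-e^{-v}\ge v/2$. On this event, $\log(1+U/A)\ge1/\tau-\log B\ge3/(4\tau)$. Hence $\Delta(f_\alpha)\ge3v/(8\tau)=\delta_\alpha/64$.

*(c) Variance.* Put
$$
\nu=2+\mu,\qquad \ell=2\log\nu,\qquad n_0=2+2\mu,\qquad q=\frac{\beta}{\pi\tau^2\ell^2}.
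$$
Then $\delta_\beta=8\pi q\mu\ell$. Together with (C.2) and $n_0\le4\max\{1,\mu\}$, this gives $n_0q\le1/(2\ell)\le1/2$. Obtain $f_\beta$ from $f_\gamma$ by assigning the value $\tau\ell$ to matched pairs with class in $\mathcal K$ and $\zeta\le q$. We have $\tau\ell\le4\tau\log B\le1$. The margin never fails, $V^\to(f_\beta)\le\pi q\tau^2\ell^2=\beta$, and $V^\leftarrow(f_\beta)=0$.

Given $z_1\in\mathcal K$, consider the event that $2\le N\le n_0$ and exactly one text in $\mathcal P$ has $\zeta\le q$. Its conditional probability is
$$
\mathbb E\big[Nq(1-q)^{N-1}\mathbf 1_{2\le N\le n_0}\big]\ge\frac q2\,\mathbb E\big[(N-1)\mathbf 1_{N\le n_0}\big]=\frac{q\mu}2\,\mathbb P\big(\mathrm{Bin}(m-1,p_1)\le2\mu\big)\ge\frac{q\mu}4,
$$
where the last step is by Markov's inequality. On this event the integrand of $J^\to$ equals $g(1/N)$, where $g(s)=\log(1+s(\nu^2-1))-s\ell$. Since $\nu\ge2$, both
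$$
g(1/2)=\log\frac{\nu^2+1}{2\nu}\quad\text{and}\quad g(1/n_0)=\log\frac{\nu+3}2-\frac{\log\nu}{\nu-1}
$$
are at least $\log\frac{\nu+3}4\ge\frac14\log\nu=\ell/8$. Concavity of $g$ gives $g(1/N)\ge\ell/8$. Therefore $\Delta(f_\beta)\ge\pi q\mu\ell/32=\delta_\beta/256$.

Let $f^*$ be whichever of the three scores has the largest loss. Put $d=\epsilon+\Delta(f^*)$ and $b=e^{-1/\tau}$. Condition (4.1) is then equivalent to $\Delta(\hat f)\le d$. The bounds above, Lemma B.2 and $b\le e^{-4\gamma/\tau}\le B^{-3}e^{-\gamma/\tau}$ give
$$
\delta/322\le d\le\delta,\qquad (1+B)K_Bb\le d/2. \tag{C.3}
$$

**Step 2: item 1 when $\epsilon'\le p_1$.** Put $t=\Lambda d/(12p_1)\le1$. On matched pairs, let $\hat f=1$ in class $K$ and $\hat f=0$ in every other class. Let $\hat f=\tau\log2$ when the image has class $1$ and $\xi\le t$, and the text has class $K$. Let $\hat f=-1$ elsewhere. Both $J$ terms vanish, and (C.1) gives
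$$
\Delta(\hat f)\le2t\theta_1p_K+2tb\,\theta_Kp_1+2K_Bb\le4t\theta_1p_K+\frac d2\le\frac{6tp_1}\Lambda+\frac d2=d,
$$
where the second inequality is by $b\theta_K\le bmp_K\le p_K$ and $p_1\le\theta_1$, and the third is by $\varrho_1\le3/2$. Every image of class $1$ with $\xi\le t$ is misclassified. Thus $\mathrm{err}_1(\hat f)\ge\Lambda d/12$, and $T^\to(\hat f)\ge(\log2)\,\mathrm{err}_1(\hat f)$.

**Step 3: items 1 and 2 for balanced classes.** Write $\theta=\theta_1$, so that $\theta\le3/(2\Lambda)$. Put $\sigma=1+r/\Lambda\le B$ and $t=d/(14\log\sigma)$. We have $t\le1$, because $\log\sigma\ge(\log2)/\Lambda$ and $d\le1/\Lambda$. For an image $(k,\xi)$, define $\hat f=\tau\log u$ as follows:

- If $\xi>t$, let $u=1$ on texts of class $k$.
- If $\xi\le t$, let $u=1/\sigma$ on texts of class $k$, and $u=2/\sigma$ on texts of classes $k+1,\dots,k+r$ modulo $K$.
- In all other cases, let $u=b$.

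Then $|\hat f|\le1$ and $\mathrm{err}_r(\hat f)\ge t$. Since $J^\to=0$, Jensen's inequality given $x_1$ and Lemma A.1 yield
$$
\Delta^\to(\hat f)\le t\log(1+2r\theta)+\sigma K_Bb\le3t\log\sigma+BK_Bb .
$$
In the reverse direction, matched pairs have $u\le1$, and $-\mathbb E\log u(x_1,y_1)=t\log\sigma$. Writing $U^\leftarrow$ for the sum over unmatched images, we get
$$
\Delta^\leftarrow(\hat f)\le t\log\sigma+\mathbb E\log(1+U^\leftarrow/N)\le t\log\sigma+\frac{2tr\theta}\sigma+K_Bb\le4t\log\sigma+K_Bb,
$$
where the last inequality is by $2r\theta/\sigma\le3(\sigma-1)/\sigma\le3\log\sigma$. By (C.3), $\Delta(\hat f)\le7t\log\sigma+d/2=d$. This proves item 2. For $r=1$ we have $t\ge\Lambda d/14$, which proves item 1.

**Step 4: item 3.** Put $t=\tau\Lambda d/3\le1/3$. On matched pairs, let $\hat f=0$ if $\zeta\le t$ and $\hat f=1$ otherwise. Let $\hat f=-1$ on unmatched pairs. Then $S^\to+S^\leftarrow\le2K_Bb\le d/2$ and $J^\leftarrow=0$. The integrand of $J^\to$ vanishes when $N=1$. Otherwise its conditional mean is at most $1/\tau-(1-t)/\tau$. Hence $J^\to\le\theta t/\tau\le d/2$, and (4.1) holds. Finally, $V^\to(\hat f)=t(1-t)\ge\tau\Lambda d/6$.

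In each step, $d\ge\delta/322$ gives the stated bound. ∎

## D Proof of Results in Section 6

Let $(w_t,u_t)_{t\ge1}$ be i.i.d., where $w_t\ge0$ is bounded with mean $1$ and $\log u_t$ is bounded. Let $\bar w,\bar u$ be the averages over $t\in[n]$, and let $\phi(w,u)=w\log(w/u)$. Define
$$
e_n=\mathbb E\Big[w_1\log\frac{n\bar u}{u_1}\Big]-\mathbb E\Big[w_1\log\frac{n\bar w}{w_1}\Big]=\mathbb E\phi(w_1,u_1)-\mathbb E\phi(\bar w,\bar u), \tag{D.1}
$$
where the second equality is by symmetry.

**Lemma D.1.** The sequence $e_n/(n-1)$, $n\ge2$, is nonnegative and nonincreasing. If $(w_t,u_t)$ is a fixed function of a class $z_t$ with law $p$, then
$$
\mathbb E\phi(w_1,u_1)+\log\mathbb Eu_1\le\Lambda_0e_B .
$$

*Proof.* For $s\in[0,1)$, put $b_i=(1-s)u_i+sw_i$ and $H_{ij}=(w_iu_j-w_ju_i)^2/(b_ib_j)$. Taylor's formula gives
$$
\phi(w_i,u_i)=w_i-u_i+\int_0^1(1-s)\frac{(w_i-u_i)^2}{b_i}\,ds .
$$
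By Lagrange's identity, it follows that for any finite family of positive weights $q_i$,
$$
\sum_iq_i\phi(w_i,u_i)-\phi\Big(\sum_iq_iw_i,\sum_iq_iu_i\Big)=\int_0^1(1-s)\frac{\sum_{i<j}q_iq_jH_{ij}}{\sum_iq_ib_i}\,ds. \tag{D.2}
$$
Taking $q_i=1/n$ and expectations, we obtain
$$
\frac{e_n}{n-1}=\frac12\int_0^1(1-s)\,\mathbb E\frac{H_{12}}{b_1+\dots+b_n}\,ds,
$$
which proves the first claim.

For the second claim, $H_{12}=0$ unless $z_1\ne z_2$, and in that case $b_1+b_2\le(\mathbb Eb_1)/p_K$. Jensen's inequality in $b_3,\dots,b_B$ gives
$$
e_B\ge\frac{m}{1/p_K+m-1}\cdot\frac12\int_0^1(1-s)\frac{\mathbb EH_{12}}{\mathbb Eb_1}\,ds .
$$
The first factor is $1/\Lambda_0$. By (D.2), applied to the $K$ classes with weights $p_k$, the remaining factor is $\mathbb E\phi(w_1,u_1)-\phi(1,\mathbb Eu_1)$. ∎

For a fixed image $x$, let $e_n(x)$ denote (D.1) with $w_t=w(x,y_t)$ and $u_t=u(x,y_t)$, where the $y_t$ are i.i.d. from the text marginal. A change of measure gives $\mathbb Ee_B(x)=L^\to(f)-L^\to(\tau\log w)$. The corresponding reverse difference is nonnegative by Lemma D.1, so
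$$
\mathbb Ee_B(x)=L^\to(f)-L^\to(\tau\log w)\le\mathcal E(f). \tag{D.3}
$$

*Proof of Theorem 6.1.* Draw $(y_t,z_t)_{t\in[B]}$ i.i.d. and independently of $x$, and put $w'_t=\eta_{z_t}(x)/p_{z_t}$. Given $x$ and the prompts, apply the second claim of Lemma D.1 to the pairs $(w'_t,u(x,\bar y_{z_t}))$. Its left side is exactly $\mathrm{KL}(\eta(x)\|\hat\eta(x))$. The weight $w'_1$ changes the law of $z_1$ to $\eta(x)$. Hence the first expectation in (D.1), averaged over $x$ and the prompts, is the right side of Lemma A.2. It follows that
$$
\mathbb E\,\mathrm{KL}(\eta\|\hat\eta)\le\Lambda_0\big(L^\to(f)-L'\big),\qquad L'=\log B+\mathbb E[\bar w'\log\bar w']-I(x;z).
$$
Similarly, $L^\to(\tau\log w)=\log B+\mathbb E[\bar w\log\bar w]-I(x;y)$. By (6.1), $\bar w=\mathbb E[\bar w'\mid x,y_1,\dots,y_B]$. Jensen's inequality therefore gives
$$
L^\to(\tau\log w)-L'\le I(x;z)-I(x;y)=I(x;z\mid y),
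$$
where the equality is by the chain rule and Assumption 3.1. Combining this with (D.3) completes the proof. ∎

**Lemma D.2.** If $w_1\le\kappa$ with $\kappa>1$, then
$$
\psi:=\inf_{c\ge0}\mathbb E\big|w_1-\min\{cu_1,\kappa\}\big|\le\sqrt{8\max\{1,2\kappa/m\}\,e_B}.
$$

*Proof.* Take $n=\max\{B,\lceil2\kappa\rceil\}$. Lemma D.1 gives $e_n\le\max\{1,2\kappa/m\}e_B$. By (D.1), $e_n$ is the expectation of $\bar w$ times the relative entropy between the normalized vectors $(w_t)$ and $(u_t)$. Pinsker's inequality, the Cauchy–Schwarz inequality and $\mathbb E\bar w=1$ yield
$$
\mathbb E|w_1-u_1\bar w/\bar u|\le\sqrt{2e_n}.
$$

Let $W=\sum_{t=2}^nw_t$, $c=W/\sum_{t=2}^nu_t$ and $v=cu_1$. The pair $(W,c)$ is independent of $(w_1,u_1)$. For $W>0$,
$$
|w_1-u_1\bar w/\bar u|=\frac{W|w_1-v|}{v+W}\ge\frac W{\kappa+W}\,\big|w_1-\min\{v,\kappa\}\big|.
$$
The inequality is immediate for $v\le\kappa$. For $v>\kappa$ it holds because $(v-w_1)/(v+W)$ increases with $v$. The resulting lower bound is trivial for $W=0$. Thus $\sqrt{2e_n}\ge\psi\,\mathbb E[W/(\kappa+W)]$. Finally,
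$$
\mathbb E\frac W{\kappa+W}\ge(n-1)\,\mathbb E\frac{w_2}{2\kappa+w_3+\dots+w_n}\ge\frac{n-1}{2\kappa+n-2}\ge\frac12,
$$
where the first inequality is by symmetry and $w_2\le\kappa$, and the second is by independence and Jensen's inequality. ∎

*Proof of Theorem 6.2.* Fix $x$, and let $\tilde\eta^c$ be the vector (6.2) with a fixed $c\ge0$ in place of $c(x)$. All its coordinates are nondecreasing in $c$, so
$$
\|\tilde\eta-\tilde\eta^c\|_1=\Big|1-\sum_k\tilde\eta^c_k\Big|\le\|\tilde\eta^c-\eta\|_1 .
$$
Hence $\|\tilde\eta-\eta\|_1\le2\|\tilde\eta^c-\eta\|_1$ for every $c$.

Put $\eta^\circ_k=(p_k/R)\sum_iw(x,\bar y_{k,i})$. Take expectations over the prompts, use the triangle inequality, and minimize over $c$. Since $\sum_kp_k\mathcal D_{y|k}$ is the text marginal,
$$
\tfrac12\,\mathbb E\|\tilde\eta-\eta\|_1\le\psi(x)+\mathbb E\|\eta^\circ-\mathbb E\eta^\circ\|_1+\|\mathbb E\eta^\circ-\eta\|_1,
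$$
where $\psi(x)$ is the quantity in Lemma D.2 for the pair $(w(x,y),u(x,y))$. We bound the three terms in turn.

- By Lemma D.2 and (D.3), the average of $\psi(x)$ is at most $\sqrt{8\max\{1,2\kappa/m\}\mathcal E(f)}$.
- The second term is at most $\sum_kp_k\sqrt{\kappa\,\mathbb E_{y|k}w(x,y)/R}\le\sqrt{\kappa/R}$.
- We have $\mathbb E\eta^\circ_k=\mathbb E[\mathbb P(z=k\mid y)\mid x]$ and $\eta_k=\mathbb E[\mathbb P(z=k\mid x,y)\mid x]$. By Pinsker's inequality, the average of the third term is at most $\sqrt{2I(x;z\mid y)}$.

This proves the $\ell_1$ bound. If $k^*$ maximizes $\eta$ and $\tilde k$ maximizes $\tilde\eta$, then $\eta_{k^*}-\eta_{\tilde k}\le\|\tilde\eta-\eta\|_1$, which gives the bound on the classification error. ∎
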